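# Symmetric Multivalued Vector Quasiequilibrium Problems under a Single Joint Continuity Condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study symmetric multivalued vector quasiequilibrium problems with finitely many components and nonempty convex constraint values. One multifunction records the feasible test points at which *some* requirement of the problem fails. Under diagonal convexity and coercivity conditions, we prove that a solution exists in arbitrary Hausdorff topological vector spaces if this multifunction has open fibres. For closed convex sets in finite dimensions, its lower semicontinuity is enough. The same holds for metrizable compact convex sets in locally convex spaces under a stronger diagonal condition. No separate continuity is required of the constraints or of the individual inequalities. Outside an open set, the joint condition may be replaced by a local inclusion property. Examples separate the results from earlier ones and show their limits.

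**Keywords:** Symmetric Quasiequilibrium Problems, Joint Lower Semicontinuity, Nonconvex Selections, Generalized Games, Maximal Elements

## 1 Introduction

Symmetric quasiequilibrium problems go back to Noor and Oettli (1994). Vector versions were studied by Fu (2003) and Farajzadeh (2006), and multivalued versions by Anh and Khanh (2007) and Fakhar and Zafarani (2008). These problems can be read as generalized games with non-ordered preferences, so the existence theory for such games must also be taken into account.

That theory mostly places continuity assumptions on individual components. These may be lower semicontinuity (Gale and Mas-Colell, 1975), open fibres (Yannelis and Prabhakar, 1983; Deguire et al., 1999), or the weaker continuous inclusion property (He and Yannelis, 2016; Podczeck and Yannelis, 2022; see also Khan and Uyanık, 2021). Near a point that is not a solution, one fixed component must then keep showing that it is not a solution. Reny (2016) allows this component to change, but works with ordered preferences and requires a gain that is uniform over a neighbourhood. For one component in finite dimensions, see Castellani et al. (2018).

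Theorem 2.1 of Anh and Khanh (2007) is different, since its closedness assumption concerns both inequalities together. However, its hypotheses force the constraint maps to be constant, and the KKM step of its proof is not valid (Remark 2.1).

We prove a theorem in which all continuity assumptions, including those on the constraints, are merged into one joint condition. In finite dimensions, and in a class of infinite-dimensional problems, this condition is only lower semicontinuity. The theorem contains the result of Anh and Khanh, with the closed constraint values used in its proof. It also contains the theorem of He and Yannelis (2016) for finitely many agents with closed-valued constraints. It applies to problems in which the continuous inclusion property fails for every component.

For $i=1,\dots,n$, let $K_i$ be a nonempty convex subset of a real Hausdorff topological vector space $X_i$. Let $C_i$ be a subset with nonempty interior of a topological vector space $Z_i$. Put $X=\prod X_i$ and $K=\prod K_i$, and let the subscript $-i$ denote omission of the $i$th coordinate. We are given multifunctions
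$$S_i,A_i:K\to 2^{K_i},\qquad F_i:K_i\times K_{-i}\times K_i\to 2^{Z_i},$$
where each $S_i$ has nonempty convex values. Set $S(z)=\prod S_i(z)$ and $E=\{z\in K: z\in S(z)\}$. We consider two problems.

(SVQEP$_1$) Find $z\in E$ such that
$$F_i(x_i,z_{-i},a)\not\subseteq-\operatorname{int}C_i,\qquad\forall i,\ \forall x_i\in S_i(z),\ \forall a\in A_i(z).$$

(SVQEP$_2$) Find $z\in E$ such that
$$F_i(x_i,z_{-i},a)\cap(-\operatorname{int}C_i)=\emptyset,\qquad\forall i,\ \forall x_i\in S_i(z),\ \forall a\in A_i(z).$$

The problems of Anh and Khanh correspond to $n=2$. In the *scalar case*, $Z_i=\mathbb R$, $C_i=\mathbb R_+$, $A_i(z)=\{z_i\}$ and $F_i(x_i,z_{-i},z_i)=\{f_i(z,x_i)\}$. Both problems then ask for $z\in E$ with $f_i(z,x_i)\ge0$ for all $i$ and all $x_i\in S_i(z)$.

Section 2 contains the existence theorems and the examples, and Section 3 gives two applications. We first recall our tools.

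The *fibres* of a multifunction $\Theta$ are the sets $\Theta^{-1}(x)=\{t:x\in\Theta(t)\}$. It is lower semicontinuous (lsc) if $\{t:\Theta(t)\cap O\neq\emptyset\}$ is open for every open set $O$. It is upper semicontinuous (usc) if $\{t:\Theta(t)\subseteq O\}$ is open for every open set $O$. Open fibres imply lower semicontinuity.

**Lemma 1.1** (Fan, 1952; Glicksberg, 1952). *Let $L$ be a nonempty compact convex subset of a Hausdorff locally convex space. Every $\Gamma:L\to2^L$ with closed graph and nonempty convex values has a fixed point.*

The next statement is a special case of Theorem 1.2 of Michael (1956b). Its last hypothesis makes the family of values equi-$LC^m$ for every $m$.

**Lemma 1.2.** *Let $T$ be a compact subset of a Euclidean space and $Y$ a completely metrizable space. Let $\varphi:T\to2^Y$ be lsc with nonempty closed contractible values. Suppose that $Y$ has a base of open sets whose intersections with the values of $\varphi$ are all empty or contractible. Then $\varphi$ has a continuous selection.*

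We also use the classical fact that a compact contractible polyhedron is an absolute retract. By Tietze's theorem, continuous maps into it extend from closed subsets of normal spaces.

## 2 Main results

For (SVQEP$_1$), put
$$P_i(z)=\{x_i\in K_i: F_i(x_i,z_{-i},a)\subseteq-\operatorname{int}C_i\text{ for some }a\in A_i(z)\}.$$
Following Anh and Khanh, define
$$\Phi(z)=\begin{cases}\{x\in S(z): x_i\in P_i(z)\text{ for some }i\}&\text{if }z\in E,\\ S(z)&\text{if }z\notin E.\end{cases}$$
A point $z$ is a solution exactly when $\Phi(z)=\emptyset$. We also use the convex sets
$$R_i(z)=\begin{cases}\operatorname{co}\big(S_i(z)\cap P_i(z)\big)&\text{if }z_i\in S_i(z),\\ S_i(z)&\text{if }z_i\notin S_i(z).\end{cases}$$

The following notion is a form of the continuous inclusion property of He and Yannelis (2016).

**Definition 2.1.** A *local deviation* at $z$ is a triple $(i,U,H)$, where $U$ is an open neighbourhood of $z$ in $K$ and $H:U\to2^{K_i}$ is usc with nonempty compact convex values $H(u)\subseteq R_i(u)$. We require $H(U)$ to lie in a compact convex subset of $K_i$. Unless all the $X_j$ are locally convex, we also require $H(U)$ to span a finite-dimensional subspace.

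A *box* is a product $B=\prod B_i$ with $B_i\subseteq X_i$.

**Theorem 2.1.** *Let $\Omega$ be an open subset of $K$. Assume the following.*

(i) *$z_i\notin\operatorname{co}(S_i(z)\cap P_i(z))$ for all $z\in K$ and all $i$.*

(ii) *One of these three conditions holds:*

- (a) *$\Omega\cap\Phi^{-1}(x)$ is open in $K$ for every $x\in K$;*
- (b) *the $X_i$ are finite-dimensional, the $K_i$ are closed, and $\Phi$ is lsc on $\Omega$;*
- (c) *the $X_i$ are locally convex, the $K_i$ are compact and metrizable, $z_i\notin\operatorname{cl}R_i(z)$ for all $z$ and $i$, and $\Phi$ is lsc on $\Omega$.*

(iii) *Every point of $K\setminus\Omega$ that is not a solution has a local deviation.*

(iv) *There are a compact set $N\subseteq K$ and a nonempty compact convex box $K^0\subseteq K$ with the following property. Each $z\in K\setminus N$ either lies in $\Omega$ and satisfies $\Phi(z)\cap K^0\ne\emptyset$, or has a local deviation $(i,U,H)$ with $H(U)\subseteq K_i^0$.*

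*Then* (SVQEP$_1$) *has a solution.*

The principal case is $\Omega=K$. Then (iii) is void, and (ii) is the only continuity assumption. Condition (iv) holds automatically if $K$ is compact.

The values of $\Phi$ are not convex, and $z\in\operatorname{co}\Phi(z)$ may well occur. The proof uses their product structure instead.

**Definition 2.2.** For sets $V_i\subseteq Y_i\subseteq X_i$, the *cross* with sides $Y_i,V_i$ is
$$\operatorname{cr}(Y_i,V_i)=\Big\{x\in\prod Y_j: x_i\in V_i\text{ for some }i\Big\}.$$
The *box hull* $[M]$ of a set $M\subseteq X$ is the union of the sets $\operatorname{co}B$ over all nonempty finite boxes $B\subseteq M$.

**Lemma 2.1.** *Let $M=\operatorname{cr}(Y_i,V_i)$ and let $B$ be a nonempty box.*

1. *$M\cap B=\operatorname{cr}(Y_i\cap B_i,V_i\cap B_i)$, $\ M+B=\operatorname{cr}(Y_i+B_i,V_i+B_i)$ and $\operatorname{cl}M=\operatorname{cr}(\operatorname{cl}Y_i,\operatorname{cl}V_i)$.*
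2. *$[M]=\operatorname{cr}(\operatorname{co}Y_i,\operatorname{co}V_i)$.*
3. *If $M$ is nonempty and has convex sides, it is star-shaped about every $c\in\prod Y_i$ such that $c_i\in V_i$ whenever $V_i\ne\emptyset$.*
4. *If a cross-valued multifunction $\Theta$ has open fibres, so does $t\mapsto[\Theta(t)]$. If the $X_i$ are locally convex and $\Theta$ is lsc, then $t\mapsto[\Theta(t)]$ is lsc.*

*Proof.* The set $M$ is the union of the $n$ boxes $V_i\times\prod_{j\ne i}Y_j$, which gives 1. If the sides are convex, each nonempty one of these boxes is convex and contains $c$, which gives 3.

If $B\subseteq M$, then $B_j\subseteq Y_j$ for all $j$. Moreover $B_i\subseteq V_i$ for some $i$, since otherwise we could pick a point of $B$ with no coordinate in the corresponding $V_i$. Conversely, these inclusions imply $B\subseteq M$. As $\operatorname{co}B=\prod\operatorname{co}B_i$, statement 2 follows.

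For 4, let $x\in\operatorname{co}B$, where $B\subseteq\Theta(t)$ is a finite box. If the fibres are open, then $B\subseteq\Theta(u)$ for $u$ near $t$, so $x\in[\Theta(u)]$. In the lsc case, let $O$ be an open convex box containing $0$. For $u$ near $t$ we have $B\subseteq\Theta(u)+O$. By 1 and 2,
$$x\in[\Theta(u)+O]=[\Theta(u)]+O.$$
This proves lower semicontinuity. $\square$

The next lemma extends the selection theorem of Browder (1968) to crosses. Its first part uses contractible carriers, as in Horvath (1991). Here the carriers are attached to the traces of the values on a finite box. Its second part uses the successive approximations of Michael (1956a).

**Lemma 2.2.** *Let $T$ be a compact Hausdorff space. Suppose that the values of $\Theta:T\to2^X$ are nonempty crosses with convex sides.*

1. *If $\Theta$ has open fibres, it has a continuous selection with values in a finite-dimensional subspace.*
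2. *If the $X_i$ are Banach spaces and $\Theta$ is lsc, there is a continuous $f:T\to X$ with $f(t)\in\operatorname{cl}\Theta(t)$ for all $t$.*

*Proof.* 1. Finitely many fibres cover $T$, so some finite box $D$ meets every $\Theta(t)$. Put $p(t)=\Theta(t)\cap D$. By Lemma 2.1, $[p(t)]$ is a nonempty star-shaped subset of $\Theta(t)$. It is a finite union of polytopes in the span of $D$, and hence an absolute retract.

List the distinct values of $p(\cdot)$ as $p_1,\dots,p_m$, in order of nondecreasing cardinality. The sets
$$T_k=\{t:p(t)\subseteq p_k\}=T\setminus\bigcup_{d\in D\setminus p_k}\Theta^{-1}(d)$$
are closed and cover $T$. If $t\in T_k$ lies in no earlier $T_j$, then $p(t)=p_k$.

Suppose that $f$ has been defined continuously on $T'=\bigcup_{j<k}T_j$, with $f(t)\in[p(t)]$. For $k=1$ this set is empty. The box hull is monotone, so $f$ maps $T'\cap T_k$ into $[p_k]$. Extend this restriction to a continuous map $T_k\to[p_k]$. Gluing gives a continuous map on $T'\cup T_k$ that still satisfies $f(t)\in[p(t)]$. After $m$ steps we have the required selection.

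2. Give $X$ the maximum norm, and let $O_k$ be the open ball of radius $2^{-k}$ about $0$. This ball is a convex box. The multifunction $\Theta(\cdot)+O_1$ satisfies the hypotheses of part 1, so it has a continuous selection $f_1$. Given a continuous selection $f_k$ of $\Theta(\cdot)+O_k$, consider
$$t\mapsto\big(\Theta(t)+O_{k+1}\big)\cap\big(f_k(t)+O_k\big).$$
Its fibres are open and its values are nonempty crosses with convex sides. Let $f_{k+1}$ be a continuous selection of it. The sequence $(f_k)$ is uniformly Cauchy, and its limit is the required map. $\square$

A selection of the closure is not enough in case (b), because typically $z\in\operatorname{cl}\Phi(z)$. The next lemma handles this difficulty.

**Lemma 2.3.** *Let $X$ be finite-dimensional and let $T$ be a compact subset of a Euclidean space. Let $\Theta(t)=\operatorname{cr}(Y_i(t),V_i(t))$ be lsc, with nonempty values and convex sides. Let $G\subseteq T\times X$ be an open set that contains $(t,x)$ whenever $x_i\in V_i(t)$ for some $i$. Then there is a continuous $f:T\to X$ with $f(t)\in\operatorname{cl}\Theta(t)$ and $(t,f(t))\in G$ for all $t$.*

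*Proof.* The space $G$ is completely metrizable. Put
$$\varphi(t)=\big(\{t\}\times\operatorname{cl}\Theta(t)\big)\cap G.$$
This is the closure in $G$ of the nonempty subset $\{t\}\times\Theta(t)$ of $G$. Hence $\varphi$ is lsc with nonempty closed values.

Fix $t$. Choose $c_i$ in the relative interior of $V_i(t)$ if this set is nonempty, and in $Y_i(t)$ otherwise. Let $y\in\operatorname{cl}\Theta(t)$, so that $y_i\in\operatorname{cl}V_i(t)$ for some $i$. For $0<s\le1$, the point $(1-s)y+sc$ lies in $\operatorname{cl}\Theta(t)$ by Lemma 2.1. Its $i$th coordinate lies in the relative interior of $V_i(t)$. Thus $(t,(1-s)y+sc)\in\varphi(t)$, and $\varphi(t)$ is star-shaped.

The sets $U\times B\subseteq G$, with $U$ open in $T$ and $B$ an open convex box, form a base of $G$. The intersection of such a set with $\varphi(t)$ is either empty or equal to $\{t\}\times(\operatorname{cl}\Theta(t)\cap B)$. By Lemma 2.1 it is empty or star-shaped. Lemma 1.2 now applies. $\square$

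*Proof of Theorem 2.1.* Suppose that there is no solution, so that $\Phi$ has nonempty values. By (i), $z_i\notin R_i(z)$ for all $z$ and $i$.

In case (c), a suitably scaled separating sequence of continuous linear functionals embeds each $K_i$ affinely and homeomorphically in $\ell_2$. We may therefore assume $X_i=\ell_2$ in that case.

We have $\Phi(z)=\operatorname{cr}(S_i(z),V_i(z))$, where
$$V_i(z)=\begin{cases}S_i(z)\cap P_i(z)&\text{if }z\in E,\\ S_i(z)&\text{if }z_i\notin S_i(z),\\ \emptyset&\text{otherwise.}\end{cases}$$
Note that $\operatorname{co}V_i(z)\subseteq R_i(z)$.

*Step 1: reduction to a compact box.* We choose a convex box $O$ and a nonempty compact convex box $L\subseteq K$ as follows.

In case (a), use (iii) to cover $N$ by finitely many sets, each of which is either of the form $\Omega\cap\Phi^{-1}(x)$ or the domain of a local deviation. The convex hull of finitely many compact convex sets is compact. Hence some compact convex box $L\subseteq K$ contains $K^0$ and the selected points $x$, and satisfies $H(U)\subseteq L_i$ for each selected deviation $(i,U,H)$. Put $O=L$.

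In case (b), use the maximum norm. Cover $N$ by finitely many domains of local deviations and finitely many of the open sets
$$\{z\in\Omega:\|x\|<r\text{ for some }x\in\Phi(z)\}.$$
Let $O$ be an open ball about $0$ whose radius exceeds the selected numbers $r$. Take it so large that $K^0\subseteq O$ and $H(U)\subseteq O_i$ for the selected deviations. Put $L=K\cap\operatorname{cl}O$.

In case (c), put $O=X$ and $L=K$.

Now set
$$\Theta(z)=[\Phi(z)]\cap O=\operatorname{cr}\big(S_i(z)\cap O_i,\ \operatorname{co}V_i(z)\cap O_i\big).$$
Then $\operatorname{cl}\Theta(z)\subseteq L$. By Lemma 2.1, the restriction of $\Theta$ to $\Omega$ has open fibres in case (a) and is lsc in cases (b) and (c). In particular, $\Omega_0=\{z\in\Omega:\Theta(z)\ne\emptyset\}$ is open. By the construction, (iii) and (iv), every point of $L\setminus\Omega_0$ has a local deviation with $H(U)\subseteq L_i$.

*Step 2: combining the local deviations.* Choose such deviations $(i_k,U_k,H_k)$, $k=1,\dots,m$, so that $\Omega_0,U_1,\dots,U_m$ cover $L$. Let $\beta_0,\dots,\beta_m$ be a continuous partition of unity on $L$ whose supports lie in these sets. Put $T=\operatorname{supp}\beta_0$ and
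$$W(z)=\sum_{k\ge1,\ \beta_k(z)>0}\beta_k(z)\,\big(H_k(z)\times\{z_{-i_k}\}\big),$$
where $H_k(z)$ occupies coordinate $i_k$ and an empty sum is $\{0\}$. Each $H_k$ has a closed graph over $U_k$ and takes values in the compact set $L_{i_k}$. Hence $W$ has a closed graph. Its values are nonempty and convex. It follows that
$$G=\{(z,x)\in T\times X: z\notin\beta_0(z)x+W(z)\}$$
is open in $T\times X$. We claim that for $z\in L$,
$$z\notin\beta_0(z)x+W(z)\quad\text{if }\beta_0(z)=0,\text{ or if }x_i\in R_i(z)\text{ for some }i.\tag{1}$$

Suppose instead that $z=\beta_0(z)x+\sum_k\beta_k(z)(h_k,z_{-i_k})$ with $h_k\in H_k(z)$. If $\beta_0(z)>0$, take $i$ with $x_i\in R_i(z)$. Otherwise take $i=i_k$ for some $k$ with $\beta_k(z)>0$. The $i$th coordinate of the equation gives
$$\Big(\beta_0(z)+\sum_{i_k=i}\beta_k(z)\Big)z_i=\beta_0(z)x_i+\sum_{i_k=i}\beta_k(z)h_k,$$
with terms of weight zero omitted. The coefficient on the left is positive, and all the points on the right lie in the convex set $R_i(z)$. Thus $z_i\in R_i(z)$, a contradiction. This proves (1). In case (c), the same argument proves (1) with $\operatorname{cl}R_i(z)$ in place of $R_i(z)$.

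*Step 3: selection.* There is a continuous $f:T\to L$ whose graph lies in $G$.

- In case (a), apply Lemma 2.2(1) to $\Theta|_T$ and use (1). The range of $f$ is then finite-dimensional.
- In case (b), (1) shows that $G$ satisfies the hypothesis of Lemma 2.3 for $\Theta|_T$.
- In case (c), apply Lemma 2.2(2). Each point of $\operatorname{cl}\Theta(z)$ has some coordinate in the corresponding $\operatorname{cl}R_i(z)$, so the closed version of (1) applies.

*Step 4: the contradiction.* Extend $\beta_0f$ by zero to a continuous map on $L$, and put
$$\Gamma(z)=\beta_0(z)f(z)+W(z).$$
The multifunction $\Gamma$ has a closed graph and nonempty convex values. These values lie in $L$, because $L$ is a convex box. By (1) and Step 3, $\Gamma$ has no fixed point. If all the $X_i$ are locally convex, this contradicts Lemma 1.1.

Otherwise we are in case (a), and $f$ and all the $H_k$ have finite-dimensional ranges. Choose finite-dimensional subspaces $X_i'\subseteq X_i$ that meet $L_i$ and contain $f_i(T)$ and each $H_k(U_k)$ with $i_k=i$. Then $\Gamma$ maps $L\cap\prod X_i'$ into itself, and Lemma 1.1 again gives a contradiction. $\square$

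The proof used no property of the sets $P_i(z)$ beyond the stated hypotheses. Also, any family of multifunctions $P_i$ arises in the scalar case, by taking $f_i(z,\cdot)=-1$ on $P_i(z)$ and $0$ elsewhere. We use this to describe examples. The first two show that natural further weakenings of (ii) are false.

**Example 2.1** (The interiors of the fibres covering $K$ is not enough). Let $K=[-1,1]^2$ and $S\equiv K$. Put $\theta(z)=\frac12$ if $z_2<0$, and $\theta(z)=-\frac12$ otherwise. Define
$$P_1(z)=\begin{cases}\{1\}&\text{if }z_1<\theta(z),\\ \{-1\}&\text{otherwise,}\end{cases}\qquad P_2(z)=\begin{cases}\{1\}&\text{if }z_2<0,\\ \{-1\}&\text{otherwise.}\end{cases}$$
Condition (i) holds, and there is no solution. Yet $(1,-1)\in\Phi(z)$ whenever $z_1<\frac12$, and $(-1,1)\in\Phi(z)$ whenever $z_1>-\frac12$. So (a) cannot be relaxed to transfer openness of the fibres. Reny (2016) gives a three-player example of this kind with ordered preferences.

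**Example 2.2** (Limits of the lsc versions). In $[0,1]^{\mathbb N}$, let $\Sigma_0$ and $\Sigma_1$ be the dense convex sets of sequences that are eventually $0$ and eventually $1$, respectively.

First take $n=1$ and $S\equiv K=[0,1]^{\mathbb N}$. Put $P_1(z)=\Sigma_1$ if $z\in\Sigma_0$, and $P_1(z)=\Sigma_0$ otherwise. Condition (i) holds and $\Phi$ is lsc, since its values are dense. There is no solution. So the closure condition in (c) cannot be dropped.

Next, in the spirit of Peleg (1969), take countably many components $K_i=[0,1]$ and $S\equiv K$. Put $P_i(z)=\{1\}\setminus\{z_i\}$ if $z\in\Sigma_0$, and $P_i(z)=\{0\}\setminus\{z_i\}$ otherwise. At every $z$, infinitely many $P_i(z)$ are nonempty. Hence $\Phi$ again has dense values, and there is no solution. So (b) and (c) do not extend to infinitely many components.

For the second problem we have the following.

**Theorem 2.2.** *Define $\Phi$, $R_i$ and local deviations using the sets*
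$$P_i(z)=\{x_i\in K_i:F_i(x_i,z_{-i},a)\cap(-\operatorname{int}C_i)\ne\emptyset\text{ for some }a\in A_i(z)\}.$$
*If* (i)–(iv) *of Theorem 2.1 hold, then* (SVQEP$_2$) *has a solution.*

*Proof.* The solutions are again the points where $\Phi$ is empty, and the proof of Theorem 2.1 applies unchanged. $\square$

**Remark 2.1** (The theorem of Anh and Khanh). In our notation, their Theorem 2.1 has $n=2$ and closed sets $K_i$, and assumes that:

- $P_i(z)$ is convex and does not contain $z_i$;
- each set $M(x)=\{z:x_1\notin P_1(z),\ x_2\notin P_2(z)\}$ is closed;
- the $S_i$ are usc with open fibres;
- a coercivity condition holds, which implies (iv) for $\Omega=K$.

Their proof also uses closedness of the values of $S_i$, which makes $E$ closed. Then
$$K\setminus\Phi^{-1}(x)=\big(K\setminus S^{-1}(x)\big)\cup\big(E\cap M(x)\big)$$
is closed. Their theorem is thus a special case of (a) with $\Omega=K$. Three further comments are in order.

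First, the fibres of an usc map into a Hausdorff space are closed. If they are also open, connectedness of $K$ makes the map constant. So their hypotheses exclude moving constraints.

Second, closed values cannot simply be omitted from their statement. Take $K=[0,1]^2$, $S\equiv(0,1]^2$ and $f_i(z,x_i)=x_i-z_i$. There is no solution.

Third, their proof asserts that $x\mapsto K\setminus\Phi^{-1}(x)$ is a KKM map. For the same $f_i$ and $S\equiv K$, this map is $x\mapsto\{z:z_1\le x_1,\ z_2\le x_2\}$. Its values at $(1,0)$ and $(0,1)$ both miss $(\frac12,\frac12)$, so the assertion fails. The proof above closes this gap.

**Remark 2.2** (Conditions on individual components). Let $K$ be compact, let the $X_i$ be locally convex, and let the $S_i$ be usc with closed values. At a point $z\notin E$, some $S_i$ is itself a local deviation on a neighbourhood of $z$. At a point of $E$ that is not a solution, the continuous inclusion property of $S_i\cap P_i$ supplies a local deviation. Thus $\Omega=\emptyset$ gives the theorem of He and Yannelis (2016) for finitely many agents with closed-valued constraints.

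If instead $E$ is closed and all the $S_i$ and $S_i\cap P_i$ have open fibres, or are all lsc, then $\Phi$ has the same property. The next two examples show that the joint conditions go strictly further.

**Example 2.3** (Joint open fibres). Let $K=[-1,1]^2$, and write $t^+=\max\{t,0\}$. In the scalar case, put
$$f_1(z,x_1)=\begin{cases}z_1^+-x_1&\text{if }z_2\ge0,\\0&\text{if }z_2<0,\end{cases}\qquad f_2(z,x_2)=z_2(x_2-z_2),$$
$$S_1(z)=\begin{cases}[-1,1]&\text{if }z_2=0,\\ [0,1]&\text{if }z_2\ne0,\end{cases}\qquad S_2(z)=\begin{cases}[0,1]&\text{if }z_2\ge0,\\ [-1,1]&\text{if }z_2<0.\end{cases}$$
Condition (i) holds, and $E=\{z_1\ge0\}\cup\{z_2=0\}$. The fibre $\Phi^{-1}(x)$ equals
$$\begin{cases}\emptyset&\text{if }x_1<0,\\ \{z_1<0,\ z_2<0\}\cup\{z_2<x_2\}&\text{if }x_1\ge0>x_2,\\ \{z_2<0\}\cup\{z_1^+<x_1\}\cup\{z_1<0<z_2\}\cup\{z_2>x_2\}&\text{if }x_1,x_2\ge0.\end{cases}$$
All these sets are open, so (a) holds with $\Omega=K$. The unique solution is $(1,0)$.

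Here $S_1$ is not lsc, $S_2$ is not usc, and $M(1,-1)$ is not closed. For $0\le t<1$, the point $(t,0)$ is not a solution and has no local deviation. Indeed, $R_2(t,0)=\emptyset$, and $R_1(t,s)=\emptyset$ for all $s<0$. Finally, $(0,0)$ and $(1,1)$ both belong to $\Phi(\frac12,\frac12)$. So the Fan–Browder theorem cannot be applied to $\operatorname{co}\Phi$ either.

**Example 2.4** (Joint lower semicontinuity). Keep $K$, $f_1$ and $f_2$, but take the continuous constraints
$$S_1\equiv[-1,1],\qquad S_2(z)=\operatorname{co}\{z_2/2,\ z_2\}.$$
Then $E=K$. If $z_2\ne0$, the set $\Phi(z)$ is dense in $S(z)$. On the line $z_2=0$ we have $\Phi(z)=(z_1^+,1]\times\{0\}$. Hence $\Phi$ is lsc, and (b) holds with $\Omega=K$. The unique solution is again $(1,0)$.

As before, the points $(t,0)$ with $0\le t<1$ have no local deviation. Condition (a) also fails on every open set containing such a point, since $(1,0)$ belongs to $\Phi(t,0)$ but not to $\Phi(t,s)$ for $s\neq0$.

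## 3 Applications

In this section the sets $K_i$ are compact.

### 3.1 A generalized Nash equilibrium problem

Let $u_i:K\to\mathbb R$ be quasiconcave in the $i$th variable. An *equilibrium* is a point $z\in E$ with $u_i(x_i,z_{-i})\le u_i(z)$ for all $i$ and all $x_i\in S_i(z)$. For $z\in E$, put
$$\Delta(z)=\{x\in S(z):u_i(x_i,z_{-i})>u_i(z)\text{ for some }i\}.$$

**Corollary 3.1.** *Let $E$ be closed. An equilibrium exists in each of the following cases:*

1. *the $S_i$ have open fibres, and the fibres of $\Delta$ are open in $E$;*
2. *the $X_i$ are finite-dimensional, the $S_i$ are lsc, and $\Delta:E\to2^K$ is lsc.*

*Proof.* Take $f_i(z,x_i)=u_i(z)-u_i(x_i,z_{-i})$. Quasiconcavity gives (i). For any set $O\subseteq X$,
$$\{z:\Phi(z)\cap O=\emptyset\}=\{z:S(z)\cap O=\emptyset\}\cup\{z\in E:\Delta(z)\cap O=\emptyset\}.$$
This set is closed when $O$ is a singleton in case 1, and when $O$ is open in case 2. Apply Theorem 2.1 with $\Omega=K$. $\square$

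In both cases, the player who gains may change arbitrarily close to a given profile.

### 3.2 A maximal element problem

Let $P_i:K\to2^{K_i}$ be arbitrary multifunctions.

**Corollary 3.2.** *Let the $X_i$ be finite-dimensional, and suppose that $z_i\notin\operatorname{co}P_i(z)$ for all $z$ and $i$. If*
$$z\mapsto\{x\in K:x_i\in P_i(z)\text{ for some }i\}$$
*is lsc, then there is $z\in K$ with $P_1(z)=\dots=P_n(z)=\emptyset$.*

*Proof.* Apply case (b) of Theorem 2.1 with $S\equiv K$ and $\Omega=K$. $\square$

When every $P_i$ is lsc, this is the maximal element form of the theorem of Gale and Mas-Colell (1975).
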